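\documentclass[10pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\def\E{\mathrm{E}}
\def\Var{\mathrm{Var}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\PP{\mathbb{P}}
\def\g{{\bm\gamma}}
\def\pl{\mathrm{pl}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}
\newtheorem{condition}{Condition}
\title{Maximum Approximate Bernstein Likelihood Is Efficient without Smoothness in the Accelerated Failure Time Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section*{Abstract}
The degree of a Bernstein polynomial model is usually matched to the smoothness of the unknown density. We ask whether, in the accelerated failure time model, one degree can serve all baseline distributions. For current status data with a regular examination scheme, every degree between $n^{1/2}$ and $n^{2/3}$, up to logarithmic factors, gives an asymptotically normal and efficient estimate of the regression coefficients. The baseline density need only be square integrable, and no penalty, trimming or sample splitting is used. For uncensored data with compactly supported log errors the same holds under finite Fisher information. There the lower limit on the degree depends on which covariate value is called the baseline. If it is the mean, the degree may grow arbitrarily slowly. Otherwise the order $n^{1/2}$ is necessary and sufficient.

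\medskip
\noindent\textbf{Key Words and Phrases:} Accelerated Failure Time Model; Beta Mixture Model; Current Status Data; Fisher Information; Profile Likelihood; Semiparametric Efficiency.

\section{Introduction}
A working model of unspecified dimension must be given a dimension before it is fitted, and the usual advice is to let the smoothness of the unknown curve decide. In the accelerated failure time (AFT) model this advice looks unavoidable. The regression coefficients sit inside the unknown function, so their score involves its derivative. With current status data one observes noisy values of a distribution function and needs its density. With uncensored data one samples from a density and needs its derivative. A good fit to a function does not ordinarily give a good fit to its derivative, and the gap is closed by assuming more smoothness.

\citet{Guan2019} introduced the maximum approximate Bernstein likelihood estimator (MABLE) for this model. He assumes that Bernstein densities of degree $m$ approximate the baseline density with uniform relative error $\mathcal O(m^{-\rho/2})$, takes $m$ of order $n^{1/\rho}$, and states rates of convergence. No limit distribution is given. He also observes that any covariate value can be designated as the baseline. We ask two questions. Is there a degree, depending on $n$ alone, at which the MABLE is efficient with no smoothness beyond finite information? Does the answer depend on the designated baseline?

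Both answers are yes. For example $m=\lfloor n^{3/5}\rfloor$ works for uncensored and for current status data. In the latter case the baseline density may be nowhere continuous and unbounded on every interval. The reason lies in the nonnegativity of the mixture weights. The optimality conditions that \citet{Guan2019} derived for computing the estimator are inequalities. A suitable weighted sum of their slacks turns out to equal, asymptotically, \emph{minus} a squared error of the fitted score. Both quantities must therefore tend to zero.

The closest results are the following. For current status regression, or equivalently binary choice, the information bound is in \citet{Cosslett1987}; see also \citet{HW1997}. Efficient or nearly efficient estimators were obtained by kernel smoothing \citep{KS1993,GH2018} and by penalization \citep{MVW1999}. These results require at least two derivatives of the baseline distribution function. We know of no estimator that has been shown to be efficient when the density is merely square integrable. For uncensored data, efficiency under finite information is classical for one-step estimators built from a separate estimate of the score \citep{Stone1975,Bickel1982}. The results for smoothed and sieve likelihood maximizers, which also allow right censoring, assume several derivatives \citep{ZL2007,DN2011}. \citet{FKXS2024} show that a likelihood projection, onto the log-concave densities, can give a poor score for regression, and they use score matching \citep{Hyvarinen2005} instead.

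Several ingredients have precedents. The relation between second derivatives of a likelihood and mixing over a parameter is familiar from \citet{Lindsay1983} and \citet{Chesher1984}. Identity (\ref{eq:moran}) is the classical link between the Wright--Fisher diffusion and the Moran chain, and is related to the spectral theory in \citet{Derriennic1981}. Regularizing a mixture to bound its score follows \citet{JZ2009}. The form of our likelihood expansion is that of \citet{MV2000}.

\section{Methodology}
Let $T=T_0\exp(\g_0^\T\bm X)$, where $\bm X\in\mathbb R^d$ has distribution $H$ and $T_0$ is independent of $\bm X$ with density $f_0$ and distribution function $F_0$. The baseline is $\bm x=\bm0$; choosing another fixed baseline amounts to translating $\bm X$. We observe $n$ independent copies of $(Y,\Delta,\bm X)$. In Case 0 (uncensored data), $Y=T$ and $\Delta=1$. In Case 1 (current status data), $Y=U$ is an examination time, $\Delta=I(T\le U)$, and $T_0$ is independent of $(U,\bm X)$.

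Choose the time unit so that the working model lives on $[0,1]$. Put
\[
b_{mj}(t)=\binom mj t^j(1-t)^{m-j},\qquad \beta_{mj}=(m+1)b_{mj},\qquad f_m(t;\bm p)=\sum_{j=0}^mp_j\beta_{mj}(t),
\]
where $\bm p$ lies in the probability simplex $\mathbb S_m$, and let $F_m(\cdot;\bm p)$ be the distribution function. We use the residuals $R(\g)=\log Y-\g^\T\bm X$ and write $R=R(\g_0)$. With $t=e^u$, define
\[
L(u,\delta;\bm p)=
\begin{cases}
tf_m(t;\bm p)&\text{in Case 0},\\
F_m(t;\bm p)^\delta\{1-F_m(t;\bm p)\}^{1-\delta}&\text{in Case 1}.
\end{cases}
\]
For functions of $u$, a prime denotes $\partial/\partial u$. We have $L=\sum_jp_jL_{mj}$, where $L_{mj}$ corresponds to the single component $\beta_{mj}$. Up to an additive constant, the approximate loglikelihood and its profile are
\[
\ell_m(\g,\bm p)=\sum_{i=1}^n\log L\{R_i(\g),\Delta_i;\bm p\},\qquad \pl(\g)=\max_{\bm p\in\mathbb S_m}\ell_m(\g,\bm p).
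\]
The MABLE $(\hat\g,\hat{\bm p})$ is any global maximizer of $\ell_m$ over $\mathbb G\times\mathbb S_m$.

For a function $v(u,\delta)$, let $P_\g v=\E v\{R(\g),\Delta\}$ and let $\PP_\g v$ be the corresponding sample mean. Fix $\g$ with all residuals negative, and let $\bm p=\tilde{\bm p}(\g)$ maximize $\ell_m(\g,\cdot)$. Write
\[
\hat L_\g=L(\cdot;\bm p),\qquad \hat\psi_\g=-\hat L_\g'/\hat L_\g,\qquad \Psi_j=\PP_\g(L_{mj}/\hat L_\g).
\]
The first-order conditions on the simplex \citep[Theorem 1]{Guan2019} are
\begin{equation}\label{eq:kkt}
\Psi_j\le1\quad(j=0,\dots,m),\qquad\text{with equality if }p_j>0.
\end{equation}
We combine the slacks next to the support of $\bm p$ into
\[
\mathcal E(\g)=\sum_{j=0}^mp_j\big\{(j+1)(m-j)(1-\Psi_{j+1})+j(m-j+1)(1-\Psi_{j-1})\big\}\ge0 .
\]
Let $\chi(u)=e^{-u}-1$. Let $(\alpha,\zeta)=(\chi,-\chi')$ in Case 0 and $(\alpha,\zeta)=(-1,0)$ in Case 1.

\begin{prop}\label{prop:slack}
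In both cases,
\begin{align}
\mathcal E(\g)&=\PP_\g\{(\chi\hat\psi_\g)'-\chi\hat\psi_\g^2-\alpha\hat\psi_\g-\zeta\},\label{eq:energy}\\
p_j\PP_\g(L_{mj}'/\hat L_\g)&=p_j(j+1)(1-\Psi_{j+1}),\qquad j<m.\label{eq:shift}
\end{align}
In Case 0, if $e^{R_i(\g)}\le b<m/(m+1)$ for all $i$, then
\begin{equation}\label{eq:intercept}
0\le-\PP_\g\hat\psi_\g=\sum_{j<m}p_j(j+1)(1-\Psi_{j+1})\le\frac{\mathcal E(\g)}{m-(m+1)b}.
\end{equation}
\end{prop}

Identity (\ref{eq:energy}) will control the fitted score. Inequality (\ref{eq:intercept}) explains why the baseline matters. The working model has no free intercept, so the fitted scores need not average to zero, and their average always has the same sign.

\section{Asymptotic Results}
Define $L_0$ like $L$, with $f_0,F_0$ in place of $f_m,F_m$. Put $\psi_0=-L_0'/L_0$, with $0/0=0$, and $\bm\mu(u)=\E(\bm X\mid R=u)$. In Case 0, $\bm\mu=\E\bm X$. Let
\[
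\bm W_n=\frac1{\sqrt n}\sum_{i=1}^n\psi_0(R_i,\Delta_i)\{\bm X_i-\bm\mu(R_i)\},\qquad
\mathcal I=\E\big[\psi_0(R,\Delta)^2\{\bm X-\bm\mu(R)\}^{\otimes2}\big].
\]

\begin{assump}\label{A1}
The covariate is bounded, $\mathbb G$ is compact with $\g_0$ in its interior, and there are $0<a<b<1$ such that, almost surely, $R(\g)\in\mathcal U=[\log a,\log b]$ for all $\g\in\mathbb G$.
\end{assump}
\begin{assump}\label{A2}
The matrix $\mathcal I$ is nonsingular.
\end{assump}
\setcounter{condition}{-1}
\begin{condition}\label{C0}
The data are uncensored, $L_0$ is absolutely continuous on $\mathbb R$, and $\E\psi_0(R,1)^2<\infty$.
\end{condition}
\begin{condition}\label{C1}
The data are current status data, and
\begin{itemize}
\item[(i)] $0<F_0(a)\le F_0(b)<1$ and $\int_a^bf_0^2<\infty$;
\item[(ii)] given $\bm X=\bm x$, $R$ has a density $g(\cdot\mid\bm x)$ that is absolutely continuous on $\mathbb R$, with $\iint (g')^2/g\,du\,dH<\infty$, and $\bm\mu$ has a Lipschitz version on $\mathcal U$;
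\item[(iii)] if $\g\in\mathbb G$, $F$ is nondecreasing and $F(e^{R(\g)})=F_0(e^R)$ almost surely, then $\g=\g_0$.
\end{itemize}
\end{condition}

Part (ii) concerns only the examination times and covariates, and (iii) is identifiability. In Case 1 the event time may have unbounded support. Throughout, $m=m_n$ is nonrandom and
\begin{equation}\label{eq:range}
m\to\infty,\qquad m\le n^{2/3}(\log n)^{-9}\quad\text{for large }n.
\end{equation}

\begin{theorem}\label{thm:score}
Suppose that Assumptions \ref{A1} and \ref{A2}, (\ref{eq:range}), and Condition \ref{C0} or \ref{C1} hold. Then, in probability, $\hat\g\to\g_0$, $\mathcal E(\hat\g)\to0$ and
\[
\frac1n\sum_{i=1}^n\big[\hat\psi_{\hat\g}\{R_i(\hat\g),\Delta_i\}-\psi_0(R_i,\Delta_i)\big]^2\to0 .
\]
\end{theorem}

\begin{theorem}\label{thm:eff}
In addition, suppose that one of the following holds:
\begin{itemize}
\item[(a)] Condition \ref{C1}, and $m\ge n^{1/2}(\log n)^2$ for large $n$;
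\item[(b)] Condition \ref{C0}, and $\liminf m/n^{1/2}>0$;
\item[(c)] Condition \ref{C0}, and $\E\bm X=\bm0$.
\end{itemize}
Then, for every $r_n\to0$,
\begin{equation}\label{eq:lan}
\sup_{\|\bm s\|\le r_n\sqrt n}\frac{\big|\pl(\g_0+\bm s/\sqrt n)-\pl(\g_0)-\bm s^\T\bm W_n+\frac12\bm s^\T\mathcal I\bm s\big|}{(1+\|\bm s\|)^2}\to0
\end{equation}
in probability. Consequently, in distribution,
\[
\sqrt n(\hat\g-\g_0)=\mathcal I^{-1}\bm W_n+o_P(1)\to N(\bm0,\mathcal I^{-1}),\qquad
2\{\pl(\hat\g)-\pl(\g_0)\}\to\chi^2_d .
\]
\end{theorem}

\begin{rem}
The matrix $\mathcal I^{-1}$ is the semiparametric information bound \citep{Bickel1982,Cosslett1987}. By (\ref{eq:lan}), second differences of $\pl$ at $\hat\g$, with steps of order $n^{-1/2}$, give a consistent estimate of $\mathcal I$. Inference therefore needs no further smoothing.
\end{rem}

The next theorem shows that the difference between (b) and (c) is real, and that the order $n^{1/2}$ in (b) is exact.

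\begin{theorem}\label{thm:sharp}
Let $\bm X$ be bounded, with $\Var(\bm X)$ nonsingular and $\E\bm X\ne\bm0$. Let $m\to\infty$ and $\liminf m/n^{1/2}=0$. There is a density $f_0$ supported in $[1/4,3/4]$ and satisfying Condition \ref{C0} such that, for any $\mathbb G$ satisfying Assumption \ref{A1}, $\sqrt n\|\hat\g-\g_0\|\to\infty$ in probability along a subsequence.
\end{theorem}

\section{Concluding Remarks}
For estimating the regression coefficients, the Bernstein degree need not be adapted to the baseline distribution. The optimality conditions already make the fitted score consistent. The remaining bias is of order at most $1/m$ for uncensored data, and it disappears when the covariates have mean zero.

The results are asymptotic and do not cover data-dependent degrees or Case 2 censoring. Condition \ref{C1}(ii) excludes examination densities with jumps. We have proved that the lower limit on $m$ is necessary only for uncensored data, and we do not claim that the upper limit is sharp.

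\begin{thebibliography}{99}\small
\bibitem[Bickel(1982)]{Bickel1982} Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.
\bibitem[Boucheron et~al.(2005)]{BBL2005} Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 323--375.
\bibitem[Chesher(1984)]{Chesher1984} Chesher, A. (1984). Testing for neglected heterogeneity. \emph{Econometrica} 52, 865--872.
\bibitem[Cosslett(1987)]{Cosslett1987} Cosslett, S. R. (1987). Efficiency bounds for distribution-free estimators of the binary choice and the censored regression models. \emph{Econometrica} 55, 559--585.
\bibitem[Derriennic(1981)]{Derriennic1981} Derriennic, M.-M. (1981). Sur l'approximation de fonctions int\'egrables sur $[0,1]$ par des polyn\^omes de Bernstein modifi\'es. \emph{J. Approx. Theory} 31, 325--343.
\bibitem[Ding and Nan(2011)]{DN2011} Ding, Y. and Nan, B. (2011). A sieve M-theorem for bundled parameters in semiparametric models, with application to the efficient estimation in a linear model for censored data. \emph{Ann. Statist.} 39, 3032--3061.
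\bibitem[Feng et~al.(2024)]{FKXS2024} Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.
\bibitem[Groeneboom and Hendrickx(2018)]{GH2018} Groeneboom, P. and Hendrickx, K. (2018). Current status linear regression. \emph{Ann. Statist.} 46, 1415--1444.
\bibitem[Guan(2019)]{Guan2019} Guan, Z. (2019). Maximum approximate likelihood estimation in accelerated failure time model for interval-censored data. arXiv:1911.07087.
\bibitem[Huang and Wellner(1997)]{HW1997} Huang, J. and Wellner, J. A. (1997). Interval censored survival data: a review of recent progress. In \emph{Proceedings of the First Seattle Symposium in Biostatistics}, 123--169. Springer.
\bibitem[Hyv\"arinen(2005)]{Hyvarinen2005} Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6, 695--709.
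\bibitem[Jiang and Zhang(2009)]{JZ2009} Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} 37, 1647--1684.
\bibitem[Klein and Spady(1993)]{KS1993} Klein, R. W. and Spady, R. H. (1993). An efficient semiparametric estimator for binary response models. \emph{Econometrica} 61, 387--421.
\bibitem[Lindsay(1983)]{Lindsay1983} Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.} 11, 86--94.
\bibitem[Murphy and van der Vaart(2000)]{MV2000} Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. \emph{J. Amer. Statist. Assoc.} 95, 449--465.
\bibitem[Murphy et~al.(1999)]{MVW1999} Murphy, S. A., van der Vaart, A. W. and Wellner, J. A. (1999). Current status regression. \emph{Math. Methods Statist.} 8, 407--425.
\bibitem[Stone(1975)]{Stone1975} Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} 3, 267--284.
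\bibitem[Zeng and Lin(2007)]{ZL2007} Zeng, D. and Lin, D. Y. (2007). Efficient estimation for the accelerated failure time model. \emph{J. Amer. Statist. Assoc.} 102, 1387--1396.
\end{thebibliography}

\section{Appendix}
\subsection{Proof of Proposition \ref{prop:slack}}
\begin{proof}
Let $\mathcal Jf=\frac{d}{dt}\{t(1-t)\frac{df}{dt}\}$. Direct differentiation gives
\begin{equation}\label{eq:moran}
\mathcal J\beta_{mj}=(j+1)(m-j)(\beta_{m,j+1}-\beta_{mj})+j(m-j+1)(\beta_{m,j-1}-\beta_{mj}).
\end{equation}
Thus $\mathcal Jf_m=\sum_la_l\beta_{ml}$ with $\sum_la_l=0$, and $\mathcal E(\g)=-\sum_la_l\Psi_l$ by (\ref{eq:kkt}). Write $L=\hat L_\g$. In Case 0,
\[
\sum_la_lL_{ml}=t\mathcal Jf_m=\{\chi(L'-L)\}'.
\]
In Case 1,
\[
\sum_la_lL_{ml}=(2\delta-1)t(1-t)\,df_m/dt=\chi(L''-L').
\]
Divide by $L$ and use $L''/L=\hat\psi_\g^2-\hat\psi_\g'$ and $\chi+\chi'=-1$. This gives (\ref{eq:energy}).

We have $t\beta_{mj}=(j+1)b_{m+1,j+1}$ and $\int_0^t\beta_{mj}=\sum_{l>j}b_{m+1,l}$. In both cases it follows that $L_{mj}'=(j+1)(L_{mj}-L_{m,j+1})$ for $j<m$, which gives (\ref{eq:shift}). Finally, if $j>(m+1)b$ then $\beta_{mj}<\beta_{m,j-1}$ on $(0,b]$. In Case 0 this implies $\Psi_j<1$ and so $p_j=0$. Summing (\ref{eq:shift}) over the remaining $j$ proves (\ref{eq:intercept}).
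\end{proof}

\subsection{Notation and Two Lemmas}
We assume the hypotheses of Theorem \ref{thm:score} and take $n$ large. Put
\[
\lambda=\log n,\qquad\kappa=(m\lambda)^{1/2},\qquad\bm h=\g-\g_0,
\]
so that $\kappa^3\le n\lambda^{-12}$. Positive constants $c,C$ do not depend on $n$, $\g$ or the sample.

\paragraph{Root densities.} Let $\mathcal H$ be the $L^2$ space of functions of $(u,\delta,\bm x)$ under Lebesgue measure, counting measure and $H$. Let $\varrho=L_0^{1/2}$ in Case 0 and $\varrho=(gL_0)^{1/2}$ in Case 1. Then $\varrho$ is absolutely continuous in $u$ and $\varrho'\in\mathcal H$. In Case 1 this uses the bound $\sup_ug\le\int|g'|\le\{\int(g')^2/g\}^{1/2}$. Moreover
\begin{equation}\label{eq:rho}
2\varrho'=-\psi_0\varrho\ \text{ in Case 0},\qquad 2\varrho'=(g'/g-\psi_0)\varrho\ \text{ in Case 1},
\end{equation}
and $\E\{\psi_0(R,\Delta)\mid R,\bm X\}=0$ in Case 1.

The root density of $(R(\g),\Delta,\bm X)$ is $\varrho_\g(u,\delta,\bm x)=\varrho(u+\bm h^\T\bm x,\delta,\bm x)$, which vanishes for $u\notin\mathcal U$. By continuity of translations in $L^2$, as $\bm h\to\bm0$,
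\begin{equation}\label{eq:dqm}
\varrho_\g=\varrho+\bm h^\T\bm x\,\varrho'+o(\|\bm h\|),\qquad\varrho'_\g\to\varrho'\qquad\text{in }\mathcal H.
\end{equation}
The marginal densities $\pi_\g=\int\varrho_\g^2\,dH$ are continuous and uniformly bounded. They converge uniformly to $\pi_0=\pi_{\g_0}$, since $\int(\varrho_\g-\varrho)^2dH\le C\|\bm h\|$ by the Cauchy--Schwarz inequality.

\paragraph{A good event.} The events $A=\{R(\g)\in I,\Delta=\delta\}$, with $\g\in\mathbb G$ and $I$ an interval, form a Vapnik--Chervonenkis class. By the relative deviation inequalities \citep[Theorem 5.1]{BBL2005}, there are events $\Omega_n$ with probability tending to one on which the sample frequency of every such $A$ differs from $\Pr(A)$ by at most $C[\{\Pr(A)\lambda/n\}^{1/2}+\lambda/n]$.

Partition $\mathcal U$ into intervals. A \emph{cell} $I$ is one of these intervals together with a value of $\delta$. Let $P_I$ be its probability under $P_\g$, and put
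\[
d_I=(P_I\lambda/n)^{1/2}+\lambda/n,\qquad \|v\|_I=\sup_I|v|+\int_I|v'|.
\]
On each cell, write an absolutely continuous $v$ as its value at the left endpoint plus the integral of $v'$. This shows that, on $\Omega_n$,
\begin{equation}\label{eq:bv}
|(\PP_\g-P_\g)v|\le C\sum_Id_I\|v\|_I .
\end{equation}

\paragraph{Regularization.} Let $\bm p^u$ be the vector of uniform weights, for which $L$ is $t$ or $1-t$. Averaging (\ref{eq:kkt}) over $j$ shows that $\hat L_\g\ge c/n$ at every data point. For the proofs only, define
\[
\bar{\bm p}=(1-n^{-5})\tilde{\bm p}(\g)+n^{-5}\bm p^u,\qquad L_\g=L(\cdot;\bar{\bm p}),\qquad\psi_\g=-L_\g'/L_\g .
\]
On $\mathcal U$ we have $|L_{mj}^{(k)}|\le Cm^kL_{mj}$ for $k=1,2$. At the data points the uniform part contributes a fraction at most $Cn^{-4}$ of $L_\g$. Hence replacing $\tilde{\bm p}$ by $\bar{\bm p}$ changes $\log L$, $L'/L$ and $L''/L$ at the data points by $\mathcal O(n^{-2})$.

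\begin{lemma}\label{lem:analytic}
There is $c_0>0$ such that $|L_\g|\ge cn^{-5}$ and $|\psi_\g|\le C\kappa$ on the set $\mathcal N$ of complex numbers within distance $c_0/\kappa$ of $\mathcal U$.
\end{lemma}
\begin{proof}
As a function of $t$, $L_\g$ is a polynomial $Q=\sum_jq_jb_{Mj}$ with $M=m+1$, $0\le q_j\le n$, and $Q\ge cn^{-5}\ge n^{-6}$ on $[a,b]$. Fix $t\in[a,b]$ and let $J$ take the value $j$ with probability $q_jb_{Mj}(t)/Q(t)\le n^7b_{Mj}(t)$. Put $D=|J-Mt|/\kappa$. Hoeffding's inequality gives $\Pr(D>y)\le2n^{7-y^2}$, so $\E e^D\le C$. Now $Q(z)/Q(t)=\E e^A$, where
\[
A=(J-Mt)\Big(\log\frac zt-\log\frac{1-z}{1-t}\Big)+M\Big\{t\log\frac zt+(1-t)\log\frac{1-z}{1-t}\Big\}.
\]
The expression in braces is $\mathcal O(|z-t|^2)$. Hence $|A|\le Cc_0(D+1)$ when $|z-t|\le2c_0/\kappa$, and $\E e^{|A|}\le3/2$ if $c_0$ is small. Thus $|Q(z)/Q(t)-1|\le1/2$ on this disc. The exponential map is 1-Lipschitz on the left half-plane, so Cauchy's estimate completes the proof.
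\end{proof}

The same argument with $Q\equiv1$ gives
\begin{equation}\label{eq:basis}
\sum_j|b_{m+1,j}(e^u)|\le3/2,\qquad u\in\mathcal N.
\end{equation}
Unless stated otherwise, the cells now have equal length $|I|\in[c_0/(2\kappa),c_0/\kappa]$. There are $\mathcal O(\kappa)$ of them, so $\sum_Id_I\le C(\kappa\lambda/n)^{1/2}$. Put $M_I(v)=\sup_I|v|+n^{-1}$.

\begin{lemma}\label{lem:local}
Let $v$ be real on $\mathcal U$ and analytic on $\mathcal N$.
\begin{itemize}
\item[(a)] If $|v|\le n^7$ on $\mathcal N$, then for $k=1,2$,
\[
\sup_I|v^{(k)}|\le C(\kappa\lambda^2)^kM_I(v),\qquad |I|M_I(v)^2\le C\lambda^2\int_I(v^2+n^{-2}).
\]
\item[(b)] If $|v|\le C\kappa$ on $\mathcal N$, then
\begin{equation}\label{eq:sum}
\sum_Id_IM_I(v)\le C\lambda^{3/2}(\kappa/n)^{1/2}(1+P_\g v^2)^{1/2}.
\end{equation}
Moreover, on $\Omega_n$, for $w$ equal to any of $v$, $v'$ and $v^2$,
\[
|(\PP_\g-P_\g)w|\le C\lambda^{-1/2}(1+P_\g v^2)^{1/2}.
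\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $Q$ be the Taylor polynomial of $v$ of degree $K=\lceil20\lambda\rceil$ at the centre of $I$. By Cauchy's estimates, $v-Q$ and its first two derivatives are at most $Cn^7\kappa^2K^22^{-K}\le n^{-2}$ on $I$. Now apply the Markov and Nikolskii inequalities for polynomials of degree at most $K$:
\[
\sup_I|Q'|\le\frac{2K^2}{|I|}\sup_I|Q|,\qquad\sup_IQ^2\le\frac{(K+1)^2}{|I|}\int_IQ^2 .
\]

(b) Let $J_I=\int_I\int(\varrho_\g')^2dH\,du$, so that $\sum_IJ_I\le C$. The oscillation of $\pi_\g^{1/2}$ on $I$ is at most $(|I|J_I)^{1/2}$. Therefore $P_I\le2|I|\inf_I\pi_\g+2|I|^2J_I$. Using (a) for the first term and $|I|M_I(v)\le C$ for the second, we get
\[
P_IM_I(v)^2\le C\lambda^2\int_I(v^2+n^{-2})\pi_\g+CJ_I .
\]
By the Cauchy--Schwarz inequality, the left side of (\ref{eq:sum}) is at most its right side plus $C\lambda\kappa^2/n$. The extra term is absorbed because $\kappa^3\le n$. By (a), $\|w\|_I\le C\kappa\lambda^4M_I(v)$ for each of the three functions $w$. The last claim follows from (\ref{eq:bv}), (\ref{eq:sum}) and $\lambda^{11/2}(\kappa^3/n)^{1/2}\le\lambda^{-1/2}$.
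\end{proof}

\subsection{Proof of Theorem \ref{thm:score}}
\begin{proof}
Steps 1 and 2 are deterministic. We take an arbitrary sequence of samples in $\Omega_n$ and arbitrary maximizers. Limits established for all such sequences hold uniformly on $\Omega_n$.

\emph{Step 1: consistency.} Lemma \ref{lem:analytic} gives $\|\log L_\g\|_I\le C\lambda$. So (\ref{eq:bv}) yields, uniformly in $\g$,
\[
n^{-1}\pl(\g)=P_\g\log L_\g+o(1).
\]
Put $\Lambda_0=P_{\g_0}\log L_0$. For each $\epsilon>0$, some Bernstein density of fixed degree has $P_{\g_0}\log L>\Lambda_0-\epsilon$. In Case 0, approximate the continuous positive density $(f_0+\epsilon/2)/(1+\epsilon/2)$ uniformly on $[0,1]$. In Case 1, approximate $F_0$ uniformly on $[a,b]$. The Bernstein models are nested, so
\begin{equation}\label{eq:lower}
\liminf P_{\g_n}\log L_{\g_n}\ge\Lambda_0
\end{equation}
whenever $\g_n\to\g_0$. Since $\pl(\hat\g)\ge\pl(\g_0)$, (\ref{eq:lower}) also holds for $\g_n=\hat\g$.

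We claim that (\ref{eq:lower}) implies $\g_n\to\g_0$ and $L_{\g_n}\to L_0$ in measure on $\{\pi_0>0\}$. Passing to a subsequence, suppose $\bm h_n=\g_n-\g_0\to\bm h$. The difference $\Lambda_0-P_{\g_n}\log L_{\g_n}$ is an expected Kullback--Leibler divergence, so it tends to zero.

In Case 0, extend $L_{\g_n}$ by zero to $u>0$. Pinsker's inequality gives $\E\|L_0(\cdot+\bm h_n^\T\bm X)-L_{\g_n}\|_1\to0$. Hence $L_0(\cdot+\bm h^\T\bm X_1)=L_0(\cdot+\bm h^\T\bm X_2)$ almost surely, so $\bm h^\T\bm X$ is degenerate. Assumption \ref{A2} gives $\bm h=\bm0$, and then $L_{\g_n}\to L_0$ in $L^1$.

In Case 1, Pinsker's inequality gives $\E[L_{\g_n}\{R(\g_n),1\}-F_0(e^R)]^2\to0$. By Helly's theorem, along a further subsequence $L_{\g_n}(u,1)\to F(e^u)$ at the continuity points of a nondecreasing $F$. Since $R(\g_0+\bm h)$ has a density, $F(e^{R(\g_0+\bm h)})=F_0(e^R)$ almost surely. The claim follows from Condition \ref{C1}(iii).

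\emph{Step 2: the score.} Let $\g=\g_n\to\g_0$, and put $y_n=\psi_\g\varrho_\g$ and $y_0=\psi_0\varrho$. In (\ref{eq:energy}), replace $\hat\psi_\g$ by $\psi_\g$. Apply Lemma \ref{lem:local}(b) to $\chi\psi_\g$, $\chi^{1/2}\psi_\g$ and $\alpha\psi_\g+\zeta$. Then integrate by parts, using $P_\g v'=-2\langle v\varrho_\g,\varrho_\g'\rangle$. We obtain
\begin{equation}\label{eq:pop}
\begin{split}
\mathcal E(\g)={}&-\|\chi^{1/2}y_n\|^2-\langle y_n,2\chi\varrho_\g'+\alpha\varrho_\g\rangle-P_\g\zeta\\
&+\mathcal O(\lambda^{-1/2})(1+\|y_n\|).
\end{split}
\end{equation}
Since $\mathcal E\ge0$ and $\chi\ge c$ on $\mathcal U$, the sequence $y_n$ is bounded in $\mathcal H$.

Fix $\delta$ and a compact interval $K$ on which $\pi_0(\cdot,\delta)>0$. Then $\psi_\g$ is bounded in $L^2(K)$, so the functions $\log L_\g$ are equicontinuous on $K$. By Step 1 they converge uniformly to $\log L_0$. Hence $\psi_\g\to\psi_0$ weakly in $L^2(K)$. Since $\varrho_\g\to\varrho$, testing against bounded functions supported over $K$ shows that every weak limit point of $y_n$ equals $y_0$ on $\{\pi_0>0\}$. Off this set $\varrho$, $\varrho'$ and $y_0$ vanish almost everywhere. Thus $\langle\chi y_n,y_0\rangle\to\|\chi^{1/2}y_0\|^2$. By (\ref{eq:dqm}), the second and third terms on the right of (\ref{eq:pop}) together converge to
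\[
-\langle y_0,2\chi\varrho'+\alpha\varrho\rangle-P_{\g_0}\zeta=\|\chi^{1/2}y_0\|^2 .
\]
This equality follows from (\ref{eq:rho}), using $P_{\g_0}(\chi\psi_0)=P_{\g_0}\chi'$ in Case 0 and $\E(\psi_0\mid R,\bm X)=0$ in Case 1. So (\ref{eq:pop}) becomes
\[
\mathcal E(\g)+\|\chi^{1/2}(y_n-y_0)\|^2=o(1).
\]
Both terms are nonnegative. Therefore, for every $r_n\to0$,
\begin{equation}\label{eq:unif}
\sup_{\Omega_n}\ \sup_{\|\bm h\|\le r_n}\big\{\mathcal E(\g)+\|\psi_\g\varrho_\g-\psi_0\varrho\|\big\}\to0 .
\end{equation}

\emph{Step 3: the empirical norm.} Given $\epsilon>0$, choose $\phi(u,\delta)$, polynomial in $u$, with $P_{\g_0}(\phi-\psi_0)^2\le\epsilon^2$. Apply Lemma \ref{lem:local}(b) to $\psi_\g-\phi$ and use (\ref{eq:unif}). For large $n$,
\begin{equation}\label{eq:emp}
\PP_\g(\hat\psi_\g-\phi)^2\le2\epsilon^2\qquad\text{on }\Omega_n,\text{ for all }\|\bm h\|\le r_n.
\end{equation}
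By Step 1, (\ref{eq:unif}) and (\ref{eq:emp}) apply at $\hat\g$. The last assertion of the theorem follows from the Lipschitz continuity of $\phi$ on $\mathcal U$ and the law of large numbers for $(\phi-\psi_0)^2(R_i,\Delta_i)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:eff}}
The function $\pl$ is a maximum of uniformly Lipschitz functions near $\g_0$, so it is Lipschitz there. Wherever it is differentiable, its gradient equals that of $\ell_m(\cdot,\bm p)$ at any maximizer $\bm p$. We choose $\tilde{\bm p}(\g)$ to be a Borel function of the pairs $(R_i(\g),\Delta_i)$, for example the lexicographically first maximizer. Put $\tilde{\bm X}_i(\g)=\bm X_i-\bm\mu\{R_i(\g)\}$. For almost every $\g$ near $\g_0$,
\begin{equation}\label{eq:grad}
n^{-1/2}\nabla\pl(\g)=\sqrt n\,\PP_\g(\bm\mu\hat\psi_\g)+\bm G_n(\g),
\end{equation}
where
\[
\bm G_n(\g)=n^{-1/2}\sum_{i=1}^n\hat\psi_\g\{R_i(\g),\Delta_i\}\tilde{\bm X}_i(\g).
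\]
Only the first term in (\ref{eq:grad}) requires a lower bound on $m$.

\begin{lemma}\label{lem:bias}
Under (a), (b) or (c), and for every $r_n\to0$, we have $\PP_\g(\bm\mu\hat\psi_\g)=o(n^{-1/2}+\|\bm h\|)$ uniformly on $\Omega_n$ and over $\|\bm h\|\le r_n$.
\end{lemma}
\begin{proof}
Under (c) the expression is zero. Under (b) it is $o(1/m)$, by (\ref{eq:intercept}) and (\ref{eq:unif}).

Assume (a), and let $\mu$ be a coordinate of $\bm\mu$. Extend $t\mapsto\mu(\log t)$ from $[a,b]$ to a Lipschitz function $\mu^\circ$ on $[0,1]$ with $\mu^\circ(1)=0$. Define
\[
\psi^\circ(\bm p)=-\sum_jp_j\mu^\circ(j/m)L_{mj}'\Big/L(\cdot;\bm p).
\]
Since $|\mu^\circ(j/m)|\le C(m-j)/m$, identity (\ref{eq:shift}) gives
\[
|\PP_\g\psi^\circ(\tilde{\bm p})|\le C\mathcal E(\g)/m=o(n^{-1/2}).
\]
As before, replacing $\tilde{\bm p}$ by $\bar{\bm p}$ changes the values at the data points by $\mathcal O(n^{-2})$. It remains to bound $\PP_\g v$, where
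\[
v=\mu\psi_\g-\psi^\circ(\bar{\bm p})=-\frac{(2\delta-1)\,t\,r(t)}{L_\g},\qquad
r(t)=\sum_j\bar p_j\{\mu^\circ(t)-\mu^\circ(j/m)\}\beta_{mj}(t).
\]
Write $f=f_m(\cdot;\bar{\bm p})\ge n^{-5}$ and $F=F_m(\cdot;\bar{\bm p})$. By Hoeffding's inequality, the $\beta_{mj}(t)$ with $|j/m-t|>2(\lambda/m)^{1/2}$ sum to at most $2(m+1)n^{-8}$. Hence
\begin{equation}\label{eq:comm}
|r|\le C(\lambda/m)^{1/2}f,\qquad |v|\le C(\lambda/m)^{1/2}|\psi_\g|.
\end{equation}

\emph{The fluctuation.} Let $\mu_I$ be the value of $\mu$ at the centre of the cell $I$. Write $v=(\mu-\mu_I)\psi_\g+v_I$, where $v_I=\mu_I\psi_\g-\psi^\circ(\bar{\bm p})$. By Lemma \ref{lem:analytic} and (\ref{eq:basis}), $v_I$ is analytic and bounded by $n^7$ on $\mathcal N$. Since $|\mu-\mu_I|\le C/\kappa$ on $I$, (\ref{eq:comm}) gives $\sup_I|v_I|\le C(\lambda/m)^{1/2}M_I(\psi_\g)$. Lemma \ref{lem:local}(a), applied to $\psi_\g$ and $v_I$, yields
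\[
\|v\|_I\le C\lambda^2\{(\lambda/m)^{1/2}M_I(\psi_\g)+n^{-1}\}.
\]
By (\ref{eq:unif}), $P_\g\psi_\g^2\le C$. So (\ref{eq:bv}) and (\ref{eq:sum}) give
\[
|(\PP_\g-P_\g)v|\le C\lambda^4(\kappa/m)^{1/2}n^{-1/2}+C\lambda^2/n=o(n^{-1/2}).
\]

\emph{The mean.} Let $F_\g(t)=\Pr(\Delta=1\mid e^{R(\g)}=t)$, which lies in $[F_0(a),F_0(b)]$. Let $\|\cdot\|_\g$ be the $L^2$ norm under the law of $t=e^{R(\g)}$. Since $F_\g$ is bounded away from 0 and 1, we have $\|tf/\{F(1-F)\}\|_\g^2\le CP_\g\psi_\g^2\le C$. Therefore
\begin{equation}\label{eq:mean}
|P_\g v|=\Big|\E\frac{t\,r\,(F_\g-F)}{F(1-F)}\Big|\le C(\lambda/m)^{1/2}\|F-F_\g\|_\g .
\end{equation}
Let $F^\circ$ be the distribution function on $[0,1]$ that equals $F_0$ on $[a,b]$ and is linear on $[0,a]$ and $[b,1]$. Its density is in $L^2$, and so is the Hardy--Littlewood maximal function $f^*$ of that density. The polynomial $B=\sum_jF^\circ\{j/(m+1)\}b_{m+1,j}$ is a distribution function in the working model, and it is bounded away from 0 and 1 on $[a,b]$. From $|F^\circ(s)-F^\circ(t)|\le C|s-t|f^*(t)$ we get
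\[
|B-F^\circ|\le Cm^{-1/2}f^*,\qquad|F_\g-F^\circ|\le C\|\bm h\|f^* .
\]
As $\pi_\g$ is bounded, $\|B-F_\g\|_\g\le C(m^{-1/2}+\|\bm h\|)$.

Let $L_B=B^\delta(1-B)^{1-\delta}$ and $w=\log\{(\hat L_\g+L_B)/(2L_B)\}$. Optimality and concavity give $\PP_\g w\ge0$. Both likelihood factors are monotone in $u$ and $L_B\ge c$, so $w$ has uniformly bounded supremum and variation. Thus (\ref{eq:bv}), with the trivial partition of $\mathcal U$, gives $P_\g w\ge-C(\lambda/n)^{1/2}$. Put $\hat F=F_m(\cdot;\tilde{\bm p})$. Then $P_\g w$ is the expected Bernoulli divergence from $F_\g$ to $B$ minus that from $F_\g$ to $(\hat F+B)/2$. Bound the first by the chi-square divergence and the second by Pinsker's inequality. This gives
\[
\|(\hat F+B)/2-F_\g\|_\g^2\le C\|B-F_\g\|_\g^2+C(\lambda/n)^{1/2}.
\]
Since $|F-\hat F|\le n^{-5}$ and $m\ge n^{1/2}\lambda^2$, we conclude that $\|F-F_\g\|_\g\le C\{(\lambda/n)^{1/4}+\|\bm h\|\}$. By (\ref{eq:mean}), $|P_\g v|\le C\lambda^{-1/4}n^{-1/2}+o(\|\bm h\|)$.
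\end{proof}

For $\bm G_n$ we use the fact that, at a fixed $\g$, the fit depends on the covariates only through the residuals. Put $q=d+1$.

\begin{lemma}\label{lem:centered}
Assume only the hypotheses of Theorem \ref{thm:score}, and let $r_n\to0$ and $\epsilon>0$. For large $n$ there are nonnegative random variables $\Xi_n$ and $\Xi_n(\g)$, the latter jointly measurable in $\g$ and the sample, such that for all $\|\bm h\|\le r_n$ we have $\E\Xi_n^2\le C$, $\E\Xi_n(\g)^q\le C$ and
\[
\|\bm G_n(\g)-\bm W_n+\sqrt n\,\mathcal I\bm h\|\le C\epsilon\{\sqrt n\|\bm h\|+\Xi_n+\Xi_n(\g)\}\qquad\text{on }\Omega_n .
\]
The constant $C$ does not depend on $\epsilon$.
\end{lemma}
\begin{proof}
Take $\phi$ as in (\ref{eq:emp}). Let $\phi_i$ and $a_i$ be the values of $\phi$ and $\hat\psi_\g-\phi$ at $(R_i(\g),\Delta_i)$. The conditional mean of $\tilde{\bm X}_i(\g)$ given this pair is $\bm\eta_i=\bm\eta\{R_i(\g),\Delta_i\}$, where
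\[
\bm\eta=\pi_\g^{-1}\int(\bm x-\bm\mu)\varrho_\g^2\,dH=\pi_\g^{-1}\int(\bm x-\bm\mu)(\varrho_\g^2-\varrho^2)\,dH .
\]
The second equality holds because $\bm X$ and $\Delta$ are independent given $R$. Decompose
\[
\sqrt n\,\bm G_n(\g)=\sum_i\phi_i\tilde{\bm X}_i(\g)+\sum_ia_i\bm\eta_i+\sum_ia_i\{\tilde{\bm X}_i(\g)-\bm\eta_i\}.
\]

\emph{First sum.} By (\ref{eq:dqm}), each summand has mean
\[
2\Big\{\int\phi\,(\bm x-\bm\mu)\bm x^\T\varrho\varrho'\Big\}\bm h+o(\|\bm h\|).
\]
Replacing $\phi$ by $\psi_0$ changes the coefficient of $\bm h$ by at most $C\epsilon$, and by (\ref{eq:rho}) turns it into $-\mathcal I$. Now centre the sum and divide by $\sqrt n$. At $\g_0$ the result differs from $\bm W_n$ by a variable of $L^2$ norm at most $C\epsilon$; this defines $\Xi_n$. The summands are Lipschitz in $\g$. So by Hoeffding's inequality the change from $\g_0$ to $\g$ has $L^q$ norm at most $C_\phi r_n$, which is below $\epsilon$ for large $n$.

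\emph{Second sum.} Let $D^2=\int(\varrho_\g-\varrho)^2dH$. The formula for $\bm\eta$ gives $\|\bm\eta\|\pi_\g\le CD(2\pi_\g^{1/2}+D)$, and also $\|\bm\eta\|\le C$. Use the first bound where $D\le\pi_\g^{1/2}$ and the second elsewhere. Then $\|\bm\eta\|^2\pi_\g\le CD^2$, so $\E\|\bm\eta_i\|^2\le C\|\bm h\|^2$. The $\bm\eta_i$ are bounded and independent, so
\[
\E\exp\Big(\sum_i\|\bm\eta_i\|^2\Big)\le\exp(Cn\|\bm h\|^2).
\]
Thus $V=(\sum_i\|\bm\eta_i\|^2-Cn\|\bm h\|^2)_+$ satisfies $\Pr(V>y)\le e^{-y}$. By (\ref{eq:emp}) and the Cauchy--Schwarz inequality, the second sum divided by $\sqrt n$ has norm at most $C\epsilon(\sqrt n\|\bm h\|+V^{1/2})$ on $\Omega_n$.

\emph{Third sum.} Multiply it by the indicator of $\{\sum_ia_i^2\le2n\epsilon^2\}$, which equals one on $\Omega_n$. Condition on all the pairs $(R_i(\g),\Delta_i)$. The indicator and the $a_i$ are then fixed, while the vectors $\tilde{\bm X}_i(\g)-\bm\eta_i$ are independent, centred and bounded. By Hoeffding's inequality, the product divided by $\sqrt n$ has $L^q$ norm at most $C\epsilon$.
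\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
We may assume $r_n\sqrt n\ge1$. Let $\Gamma_n(\bm s)$ be the expression inside the absolute value in (\ref{eq:lan}). It is Lipschitz and vanishes at $\bm0$. Let $B_r$ be the ball of radius $r$ about the origin. Since $q>d$, Morrey's inequality gives
\[
\sup_{B_r}|\Gamma_n|\le Cr\Big(\frac1{|B_r|}\int_{B_r}\|\nabla\Gamma_n\|^q\Big)^{1/q}.
\]
Apply Lemmas \ref{lem:bias} and \ref{lem:centered} with $2r_n$ in place of $r_n$. For $1\le2^k\le2r_n\sqrt n$, let $A_k^q$ be the average of $\Xi_n(\g_0+\bm s/\sqrt n)^q$ over $B_{2^k}$. By Fubini's theorem, $\E A_k\le C$. By (\ref{eq:grad}), on $\Omega_n$ and for large $n$,
\[
\sup_{B_{2^k}}|\Gamma_n|\le C\epsilon\,2^k(2^k+\Xi_n+A_k).
\]
The supremum in (\ref{eq:lan}) is therefore at most $C\epsilon(1+\Xi_n+\sum_k2^{-k}A_k)$ on $\Omega_n$. This bound has mean at most $C\epsilon$. As $\epsilon$ is arbitrary, (\ref{eq:lan}) follows.

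By Theorem \ref{thm:score}, (\ref{eq:lan}) applies at $\hat{\bm s}=\sqrt n(\hat\g-\g_0)$. Comparison with $\bm s=\bm0$ gives $\hat{\bm s}=\mathcal O_P(1)$. Comparison with $\bm s=\mathcal I^{-1}\bm W_n$ then gives $\hat{\bm s}=\mathcal I^{-1}\bm W_n+o_P(1)$. Both limit laws follow from the central limit theorem for $\bm W_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
\begin{proof}
We give $f_0$ a sequence of isolated peaks, each too narrow for the corresponding degree, and bound (\ref{eq:intercept}) from below.

\emph{Construction.} Choose $n_1<n_2<\cdots$ whose degrees $m_k$ satisfy $m_k\ge16^{k+3}$ and $\sqrt{n_k}\ge4^km_k$. Let $t_k$ be a point of the form $(j+\frac12)/(m_k+1)$ nearest to $\frac12+2^{-k-3}$, and put $w_k=t_k/(1-t_k)$. Let $Z$ have a symmetric density supported on $[-1,1]$ with finite Fisher information. Let $f^{[k]}$ be the density of the variable in $(0,1)$ whose odds are $w_k+\eta m_k^{-1/2}Z$. Here $\eta\in(0,1)$ is a small absolute constant. Let $f^{[0]}$ be a density on $[1/4,1/3]$ with finite Fisher information, and set
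\[
f_0=\Big(1-\sum_{k\ge1}\omega_k\Big)f^{[0]}+\sum_{k\ge1}\omega_kf^{[k]},\qquad\omega_k=2^{-k}/m_k .
\]
The information of $f^{[k]}$ is at most $Cm_k/\eta^2$, so Condition \ref{C0} holds by convexity of Fisher information. The support of $f^{[k]}$ is at distance at least $2^{-k-5}$ from those of the other components.

Take $n=n_k$ and $m=m_k$ with $k\to\infty$, and fix $M$. All estimates below are uniform over $\|\bm h\|\le(M+3)/\sqrt n$ and hold with probability tending to one. Let $z_i=e^{R_i(\g)}$ and $O_i=z_i/(1-z_i)$. Let $\mathcal B$ be the set of observations whose $T_0$ comes from $f^{[k]}$. Then $|\mathcal B|\ge\frac34n\omega_k$, and $|O_i-w_k|\le2\eta m^{-1/2}$ for $i\in\mathcal B$. Since $mn\omega_k\ge8^km^2$ and $n^{-1/2}=o(1/m)$, the average of the $O_i$ over $\mathcal B$ is $w_k+o(1/m)$.

\emph{The fit near the peak.} Write $\bm p=\tilde{\bm p}(\g)$, $f=f_m(\cdot;\bm p)$, and
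\[
\Psi_l^*=\frac1n\sum_{i\in\mathcal B}\frac{\beta_{ml}(z_i)}{f(z_i)}\le\Psi_l\le1 .
\]
Let $\bar O_l$ be the mean of the $O_i$ over $\mathcal B$ with weights $\beta_{ml}(z_i)/f(z_i)$. Then
\begin{equation}\label{eq:ratio}
\log(\Psi^*_{l+1}/\Psi^*_l)=\log\bar O_l-\operatorname{logit}\{(l+1)/(m+1)\}.
\end{equation}
The ratio $\bar O_{l+1}/\bar O_l$ equals one plus the squared weighted coefficient of variation of the $O_i$, so it is at most $1+C\eta^2/m$. The logit has derivative at least 4. Hence, for small $\eta$, the second differences of $\log\Psi_l^*$ are at most $-3/(m+1)$.

Call $l$ \emph{near} if $|l/m-t_k|\le2^{-k-6}$. Hoeffding's inequality gives $\beta_{ml}(z_i)\le\theta=e^{-c\sqrt m}$ in two situations: when $l$ is near or adjacent to a near index and $i\notin\mathcal B$, and when $l$ is not near and $i\in\mathcal B$. Averaging (\ref{eq:kkt}) gives $n^{-1}\sum_i1/f(z_i)\le1$. Consequently $\Psi_l\le\Psi_l^*+\theta$ for near indices and their neighbours, and $\Psi_l^*\le\theta$ for indices that are not near. Since $|\mathcal B|/n=\sum_lp_l\Psi_l^*$ and $\theta/\omega_k=o(1/m)$,
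\begin{equation}\label{eq:mass}
\sum_{l\text{ near}}p_l\ge\omega_k/2 .
\end{equation}
Every near $l$ with $p_l>0$ has $\Psi_l^*\ge1-\theta$. There are at most two such indices, and they are adjacent. Otherwise the bound on second differences would force $\Psi^*_l>1$ between them.

Let $j$ be such an index and put $f^\dagger=\sum_{l\text{ near}}p_l\beta_{ml}$. Then $f^\dagger(z_i)/\beta_{mj}(z_i)$ is a nonnegative combination of $1$, $O_i$ and $1/O_i$. It is therefore constant over $\mathcal B$ up to a factor $1+\mathcal O(\eta m^{-1/2})$. Also $\sum_{i\in\mathcal B}\{1-f^\dagger(z_i)/f(z_i)\}\le n\theta$, with nonnegative summands. Comparing the weighted and unweighted means gives
\[
\bar O_j=w_k+\mathcal O(\eta^2/m)+o(1/m).
\]
By the choice of $t_k$, $\log w_k$ is at distance at least $2/(m+1)$ from every logit in (\ref{eq:ratio}). So $|\log(\Psi^*_{j+1}/\Psi^*_j)|\ge1/(m+1)$ for small $\eta$. The logarithm is negative because $\Psi_j^*\ge1-\theta$ and $\Psi^*_{j+1}\le1$. Hence $1-\Psi_{j+1}\ge1/(2m)$. Near indices exceed $m/2$, so (\ref{eq:intercept}) and (\ref{eq:mass}) give
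\[
-\sqrt n\,\PP_\g\hat\psi_\g\ge\sqrt n\,\omega_k/8\ge2^{k-3}.
\]

\emph{Conclusion.} Put $Q(\bm s)=\pl(\g_0+\bm s/\sqrt n)$ and $\bm e=\E\bm X/\|\E\bm X\|$. Condition (\ref{eq:range}) holds along the subsequence. By (\ref{eq:grad}) and Lemma \ref{lem:centered}, almost everywhere on $B_{M+3}$,
\[
\nabla Q(\bm s)=-A(\bm s)\bm e+\bm G(\bm s),\qquad A(\bm s)\ge2^{k-3}\|\E\bm X\|,\qquad\|\bm G\|_{L^q(B_{M+3})}=\mathcal O_P(1).
\]
Let $\bm s\in B_M$, and let $\bm y$ range over the unit ball centred at $-2\bm e$, so that $\bm y^\T\bm e\le-1$ and $\|\bm y\|\le3$. Integrate the gradient along the segment from $\bm s$ to $\bm s+\bm y$, average over $\bm y$, and apply H\"older's inequality. The average of $Q(\bm s+\bm y)-Q(\bm s)$ is at least
\[
2^{k-3}\|\E\bm X\|-C\|\bm G\|_{L^q(B_{M+3})}\int_0^1r^{-d/q}\,dr .
\]
This bound does not depend on $\bm s$ and is positive with probability tending to one. In that event no point of $B_M$ maximizes $Q$. As $M$ is arbitrary, the theorem follows.
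\end{proof}

\end{document}
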